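\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sG}{\mathsf G}
\newcommand{\bS}{\overline S}
\DeclareMathOperator{\osc}{osc}
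\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Necessary and sufficient conditions for stability of a large investor's gains in the $M_1$/$J_1$ topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the proceeds of a large investor depend continuously, in probability, on her adapted c\`adl\`ag strategy in the uniform, $J_1$ and $M_1$ topologies. The prices of $d$ assets are given by any adapted field that is c\`adl\`ag in time with values in the continuous functions of market impact. Impact decays through a non-linear resilience and a memory kernel that satisfies an $L^2$ bound. For each topology we give a necessary and sufficient condition on the field. For uniformly stable models we also identify all strategies at which $J_1$ or $M_1$ continuity holds. For non-linear additive impact on one asset, the bound on the kernel is shown to be necessary for stability on all horizons. The results contain the stability theorem of Becherer, Bilarev and Frentrup.

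\medskip
\noindent MSC2020 subject classifications: 60H05, 60H20, 60G17, 91G80.
\end{abstract}

\section{Introduction}

Stochastic integrals are defined first for simple integrands and then extended by continuity. For the linear integral, the Bichteler--Dellacherie theorem says exactly when this can be done. The same question arises for the proceeds of an investor whose orders move prices. They are a non-linear functional of her strategy, which has an evident meaning only for strategies of finite variation. In this problem the uniform topology is not the only relevant one. Shifting a block trade slightly in time is a small change in Skorokhod's $J_1$ topology, and splitting it into a quick succession of small orders is a small change in $M_1$.

Becherer, Bilarev and Frentrup \cite[Thm.~3.7]{BBF} proved continuity in all three topologies for one asset with price $g(\bS_t,Y_t)$, where $Y$ is a Markovian impact process. They take $g$ non-negative, monotone and of class $C^{2,1}$, with $g_{xx}$ locally Lipschitz in the impact. The unaffected price $\bS$ is driven by a quasi-left continuous martingale whose bracket has a Lipschitz density. Strategies are predictable, unless $\bS$ is continuous. They observe that positivity cannot simply be dropped, but do not determine which models are stable.

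Our main result, Theorem~\ref{thm:main}, answers that question. We replace $g(\bS_t,y)$ by an arbitrary price field $S_t(y)$ for $d$ assets, admit all adapted c\`adl\`ag strategies, and let impact have memory through a kernel that satisfies an $L^2$ bound. Then the following holds.
\begin{itemize}
\item Uniform stability is equivalent to $S$ being \emph{regular}. This means that $S$ is the gradient of a family of semimartingales whose drift and bracket densities are dominated and continuous in the parameter.
\item $J_1$ stability is equivalent to regularity and quasi-left continuity.
\item $M_1$ stability holds exactly when, in addition, $S_t(\cdot)$ takes its values in a ray. For one asset this says that trading cannot change the sign of the price. For several assets with positive prices it says that trading cannot change relative prices.
\end{itemize}
Many natural models violate the last two conditions, for instance through scheduled announcements. For every regular field we therefore also determine the exact set of strategies at which the proceeds are $J_1$ or $M_1$ continuous. A block trade may well coincide with a price jump. What matters is whether the block, or for $M_1$ a part of it, could have been foreseen.

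Several ingredients come from earlier work. We take from \cite{BBF} the problem, the integration by parts against a primitive of the price, and the Wong--Zakai approximation in $M_1$; see also \cite{BB}. Non-linear stochastic integrals are treated in \cite{Kun,CN} and applied to large traders in \cite{BB,BR}. Closest to our condition for the uniform topology is the work of Chitashvili and Mania \cite{CM}, who characterize regular families of semimartingales by continuity of stochastic line integrals. We borrow their term. Once the field is known to be a gradient, our equivalence for the uniform topology is a result of their type, and we claim no priority for that step. We prove it in full because we need it under a hypothesis that involves c\`adl\`ag limits only. The main contributions here are the exact conditions for $J_1$ and $M_1$, globally and at each strategy, and the exact condition on the memory kernel.

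Since \cite{BBF}, Ackermann, Kruse and Urusov \cite{AKU1,AKU2} have extended expected costs under linear impact to progressively measurable strategies, in an $L^2$-type metric. Denkert and Horst \cite{DH} use path independence and monotone interpolation of jumps as sufficient conditions for monotone controls in the weak $M_1$ topology. For linear integrals, Jakubowski \cite{Jak} and S{\o}jmark and Wunderlich \cite{SW} obtain Skorokhod convergence by excluding oscillations of the integrand just before those of the integrator. They let the integrator vary, which we do not. Our pointwise criterion concerns the same obstruction, but it is a condition on the limit alone and is also necessary. Round-trip arguments for a symmetric or gradient structure of cross impact are familiar from the study of price manipulation \cite{SL,Bil}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:cont} states and proves the main theorem. Section~\ref{sec:kernel} shows that the bound on the kernel cannot be weakened. Section~\ref{sec:ex} recovers the theorem of \cite{BBF} under weaker assumptions and finds all stable impact functions for a Brownian factor. Four auxiliary lemmas are proved in the appendix.

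\section{A model with a general price field and transient impact}\label{sec:model}

Let $(\Omega,\cF,(\cF_t)_{t\ge0},\PP)$ satisfy the usual conditions and fix $T>0$. We write $|\cdot|$ for the maximum norm on $\RR^d$ and $\|x\|=\sup_{t\le T}|x_t|$. As in \cite{Sko,BBF}, c\`adl\`ag paths on $[0,T]$ are taken to be left-continuous at $T$. If a construction produces a jump at $T$, that jump is deleted. We put $x_{0-}=x_0$. The set of \emph{strategies} is the space $\DD$ of adapted $\RR^d$-valued processes with such paths. We abbreviate ``finite variation'' to f.v., and uniform convergence in probability to ucp.

A \emph{price field} is an adapted c\`adl\`ag process $S$ with values in $C(\RR^d;\RR^d)$, which carries the topology of locally uniform convergence. The vector $S_t(y)$ lists the marginal prices at time $t$ when market impact equals $y$. The field is \emph{quasi-left continuous} if $\Delta S_\tau\equiv0$ a.s.\ on $\{\tau\le T\}$ for every predictable time $\tau$. Convergence in probability is unaffected by an equivalent change of measure, and countably many finite random variables can be made square integrable by such a change. So we assume, without loss of generality, that
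\begin{equation}\label{eq:norm}
 \Delta^*_R:=\sup_{t\le T,\ |y|\le R}|\Delta S_t(y)|\in L^2(\PP)\qquad\text{for all }R>0.
\end{equation}

The \emph{impact process} $Y$ of $\Theta\in\DD$ is the pathwise solution of
\begin{equation}\label{eq:Y}
 Y_t=y_0+\Theta_t+(k*\Theta)_t-\int_0^t h(Y_u)\dd A_u,
 \qquad (k*\Theta)_t=\int_0^t k(t-u)\Theta_u\dd u .
\end{equation}
Here $y_0\in\RR^d$, the function $h:\RR^d\to\RR^d$ is Lipschitz, and $A$ is continuous, adapted and increasing. Moreover $k=K'$ for an absolutely continuous \emph{kernel} $K:[0,T]\to\RR^{d\times d}$ with $K(0)=\mathrm{Id}$. Apart from the resilience $h$, a trade at time $u$ thus has weight $K(t-u)$ at time $t$.

We call $K$ \emph{admissible} on $[0,T]$ if there is a constant $C$ such that, for every bounded measurable $\phi$, the function $k*\phi$ is absolutely continuous and
\begin{equation}\label{eq:adm}
 \|(k*\phi)'\|_{L^2[0,T]}\le C\|\phi\|_{L^2[0,T]} .
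\end{equation}
By Young's inequality this holds if $k$ has bounded variation, for example if $K(t)=(1+t)^{-\beta}\mathrm{Id}$. The model of \cite{BBF} has $d=1$, $k=0$, $A=\langle M\rangle$ and $S_t(y)=g(\bS_t,y)$.

The \emph{proceeds} of an f.v.\ strategy are
\begin{equation}\label{eq:Lfv}
 L_t(\Theta)=-\int_{(0,t]}\Big(\int_0^1 S_u(Y_{u-}+p\,\Delta\Theta_u)\dd p\Big)\cdot\mathrm d\Theta_u .
\end{equation}
A block is thus executed along a straight line, at the prices that prevail after any simultaneous jump of the field. For the models and strategies of \cite{BBF} this is their formula (2.6). We omit the cost of an opening trade, which is constant in time and continuous in $\Theta_0$.

\begin{definition}
Let $\rho$ be the uniform topology $U$, the $J_1$ topology or the (strong) $M_1$ topology. A map from $\DD$ to real adapted c\`adl\`ag processes is \emph{$\rho$-continuous at $\Theta$} if, whenever $\Theta^n\to\Theta$ in $\rho$ in probability, the images converge to that of $\Theta$ in $\rho$ in probability. The model is \emph{$\rho$-stable} if \eqref{eq:Lfv} has an extension to $\DD$ that is $\rho$-continuous at every strategy.
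\end{definition}

Evaluation at $T$ is continuous in all three topologies. Hence each kind of stability implies the following weak property.
\begin{itemize}
\item[(W)] If f.v.\ strategies $\Theta^n$ converge uniformly on $[0,T]$ a.s., then $L_T(\Theta^n)$ converges in probability.
\end{itemize}

\section{Exact conditions for continuity of the proceeds}\label{sec:cont}

Throughout this section $K$ is admissible.

\subsection{Skorokhod convergence and reduction to permanent impact}

Let $\Sigma_{J_1}(a,c)=\{a,c\}$, and let $\Sigma_{M_1}(a,c)$ be the line segment $[a,c]$. We use Skorokhod's convergence criteria \cite[Sect.~2]{Sko} in sequential form; see also \cite[Thm.~12.5.1]{Whi}. For $\rho\in\{J_1,M_1\}$, we have $x^n\to x$ in $\rho$ if and only if both of the following hold.
\begin{itemize}
\item[(S1)] The paths $x^n$ are uniformly bounded and converge to $x$ at every continuity point of $x$, including $0$ and $T$.
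\item[(S2)] If, along a subsequence, times $r_n\le s_n\le u_n$ have a common limit and $(x^n_{r_n},x^n_{s_n},x^n_{u_n})\to(a,b,c)$, then $b\in\Sigma_\rho(a,c)$.
\end{itemize}
Suppose $x^n\to x$ and $s_n\to t$. By (S1) we can choose $r_n\le s_n\le u_n$ tending to $t$ so slowly that $x^n_{r_n}\to x_{t-}$ and $x^n_{u_n}\to x_t$. Hence all cluster points of $(x^n_{s_n})$ and of $(x^n_{s_n-})$ lie in $\Sigma_\rho(x_{t-},x_t)$. The criteria also show that convergence survives the addition of a uniformly convergent sequence with continuous limit.

Write $L^0(Y)$ for the right-hand side of \eqref{eq:Lfv} with $\Theta$ replaced by $Y$.

\begin{lemma}\label{lem:red}
The map $\Theta\mapsto Y$ is a bijection of $\DD$, and $Y-\Theta$ is a continuous f.v.\ process. For f.v.\ strategies,
\[
 L(\Theta)=L^0(Y)+N(\Theta),\qquad N(\Theta):=\int_0^\cdot S_u(Y_u)\cdot\mathrm d(Y-\Theta)_u .
\]
Pathwise, for each $\rho\in\{U,J_1,M_1\}$, we have $\Theta^n\to\Theta$ if and only if $Y^n\to Y$. In that case $\|N(\Theta^n)-N(\Theta)\|\to0$.
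\end{lemma}

\begin{proof}
Let $q\in L^1[0,T]$ be the resolvent kernel, determined by $q+k+k*q=q+k+q*k=0$; see \cite[Ch.~2, Thm.~3.1]{GLS}. The inverse map is $\Theta=\tilde Y+q*\tilde Y$, where $\tilde Y=Y-y_0+\int h(Y)\dd A$. Admissibility shows that $Y-\Theta$ is continuous and f.v., and the formula for $L$ follows.

Convergence in $\rho$ implies bounded convergence off a countable set. If $\Theta^n\to\Theta$ in the latter sense, then $D^n=(Y^n-\Theta^n)-(Y-\Theta)$ satisfies
\[
 |D^n_t|\le\|k*(\Theta^n-\Theta)\|+\operatorname{Lip}(h)\int_0^t\big(|D^n_u|+|\Theta^n_u-\Theta_u|\big)\dd A_u .
\]
Gronwall's lemma then gives $Y^n\to Y$ in the same sense. The reverse implication follows from the formula for the inverse. In either case \eqref{eq:Y} and \eqref{eq:adm} give $D^n\to0$ in total variation. This transfers $\rho$-convergence in both directions. With dominated convergence it also proves the claim about $N$.
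\end{proof}

All continuity questions for $L$ are therefore equivalent to the same questions for $L^0$ as a function of $Y$.

\subsection{The main stability theorem}

Put $G_t(y)=\int_0^1S_t(py)\cdot y\dd p$. Suppose that every $G(y)$ is a semimartingale. By \eqref{eq:norm} it has a canonical decomposition $G_0(y)+M^y+B^y$, with $M^y$ a locally square-integrable martingale and $B^y$ predictable and f.v. Choose a predictable increasing process $V$, with $V_0=0$, that dominates $\langle M^y\rangle$ and $B^y$ for all $y\in\QQ^d$. A series with sufficiently small weights will do. Define predictable densities $\lambda(y,z)\ge0$ by
\[
 \langle M^y-M^z\rangle+\TV(B^y-B^z)=\int_0^\cdot\lambda_u(y,z)\dd V_u,\qquad y,z\in\QQ^d,
\]
where $\TV$ is the total variation process. Set
\[
 w^{R,\delta}_t=\sup\{\lambda_t(y,z): y,z\in\QQ^d,\ |y|,|z|\le R,\ |y-z|\le\delta\}.
\]

\begin{definition}
The price field is \emph{regular} if
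\begin{itemize}
\item[(R1)] a.s.\ $S_t=\nabla G_t$ for all $t$, and every $G(y)$ is a semimartingale;
\item[(R2)] $\int_0^Tw^{R,2R}_u\dd V_u<\infty$ a.s., for every $R$;
\item[(R3)] $w^{R,\delta}\to0$ as $\delta\downarrow0$, $\PP\otimes\mathrm dV$-a.e., for every $R$.
\end{itemize}
\end{definition}

These conditions do not depend on the choice of $V$. For a regular field, Proposition~\ref{prop:suff} below constructs the non-linear integral $I(H)=\int_0^\cdot G(\mathrm du,H_u)$. For a strategy with impact process $Y$, consider the following conditions.
\begin{itemize}
\item[(F$_\rho$)] For every predictable $H$ with $H_t\in\Sigma_\rho(Y_{t-},Y_t)$ for all $t$, a.s.\ $\Delta G_t(H_t)=\Delta G_t(Y_{t-})$ for all $t$.
\item[(M)] Almost surely, for all $t$, the function $G_t$ is monotone along $[Y_{t-},Y_t]$.
\end{itemize}
In (F$_\rho$), the vector $H_t-Y_{t-}$ is a foreseeable part of the block $\Delta\Theta_t$. The condition asks that this part cost the same before and after the price jump at $t$.

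\begin{theorem}\label{thm:main}
Let $S$ be a price field and let $K$ be admissible.
\begin{itemize}
\item[(a)] Property (W), regularity of $S$ and $U$-stability are equivalent. If they hold, then
\begin{equation}\label{eq:L}
 L_t(\Theta)=I_t(Y_-)-G_t(Y_t)+G_0(Y_0)+N_t(\Theta),\qquad\Theta\in\DD,
\end{equation}
is a $U$-continuous extension of \eqref{eq:Lfv}. No other extension is everywhere continuous in any of the three topologies.
\item[(b)] Let $S$ be regular and $\Theta\in\DD$. The map \eqref{eq:L} is $J_1$-continuous at $\Theta$ if and only if (F$_{J_1}$) holds. It is $M_1$-continuous at $\Theta$ if and only if (F$_{M_1}$) and (M) hold.
\item[(c)] The model is $J_1$-stable if and only if $S$ is regular and quasi-left continuous. It is $M_1$-stable if and only if, in addition, a.s.\ for every $t$ the range of $S_t(\cdot)$ lies in a ray $\{ca:c\ge0\}$, where $a$ may depend on $(\omega,t)$.
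\end{itemize}
\end{theorem}

In particular, $M_1$-stability implies $J_1$-stability, which implies $U$-stability. Also, regularity does not depend on the equivalent measure chosen in \eqref{eq:norm}. We treat the uniform topology first.

\subsection{Regularity and the uniform topology}

Let $\cE\subset\DD$ consist of the processes with piecewise constant paths that have finitely many jumps. For $Z\in\cE$, take stopping times $0=\tau_0\le\tau_1\le\dots$ that include its jump times and eventually equal $T$. Put
\begin{equation}\label{eq:Istep}
 I_t(Z_-)=\sum_j\big(G_{\tau_{j+1}\wedge t}(Z_{\tau_j})-G_{\tau_j\wedge t}(Z_{\tau_j})\big).
\end{equation}
If $S=\nabla G$, summation by parts gives
\begin{equation}\label{eq:parts}
 L^0_t(Z)=I_t(Z_-)-G_t(Z_t)+G_0(Z_0).
\end{equation}
For $Y\in\DD$ and $\delta>0$ define the \emph{tube} $\cT(Y,\delta)=\{Z\in\cE:\|Z-Y\|\le\delta\}$. It is non-empty: sample $Y$ each time it has moved by more than $\delta$.

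Now assume (R1). Let $\cH$ be the set of predictable processes with finitely many values, all in $\QQ^d$. For $H\in\cH$ put $I(H)=\sum_y\int_0^\cdot\one_{\{H=y\}}\dd G(y)$, which is consistent with \eqref{eq:Istep}. For $H,H'\in\cH$, the terminal bracket of the martingale part of $I(H)-I(H')$ and the total variation of its drift add up to
\[
 \Lambda(H,H'):=\int_0^T\lambda_u(H_u,H'_u)\dd V_u .
\]
Lenglart's inequality therefore gives
\begin{equation}\label{eq:Leng}
 \Lambda(H^n,H'^n)\to0\text{ in probability}\quad\Longrightarrow\quad I(H^n)-I(H'^n)\to0\text{ in ucp}.
\end{equation}
Finally, let $\mu(\Pi)=\EE[e^{-V_T}\int_0^T\one_\Pi\dd V]$ for predictable sets $\Pi$. This finite measure is equivalent to $\PP\otimes\mathrm dV$.

\begin{proposition}\label{prop:suff}
Let $S$ be regular. Then $I$ extends to all predictable processes with bounded paths, with the following properties.
\begin{itemize}
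\item[(i)] If $H^n\to H$ in $\mu$-measure and $(\|H^n\|)$ is bounded in probability, then $I(H^n)\to I(H)$ in ucp.
\item[(ii)] We have $\Delta I(H)=\Delta G(H)$. If $H$ and $H'$ differ only on the graph of a predictable time $\tau$, then $I(H)-I(H')=\big(\Delta G_\tau(H_\tau)-\Delta G_\tau(H'_\tau)\big)\one_{[\tau,T]}$.
\item[(iii)] Formula \eqref{eq:Istep} holds on $\cE$, and \eqref{eq:parts} holds for every f.v.\ process $Z\in\DD$.
\end{itemize}
\end{proposition}

\begin{proof}
For $H,H'\in\cH$, on the event $\{\|H\|\vee\|H'\|\le R\}$,
\[
 \Lambda(H,H')\le\int_0^Tw^{R,\delta}\dd V+\int_0^T\one_{\{|H-H'|>\delta\}}\,w^{R,2R}\dd V .
\]
Suppose $H^n,H'^n\in\cH$ have suprema bounded in probability and $H^n-H'^n\to0$ in $\mu$-measure. Then (R2), (R3) and \eqref{eq:Leng} give $I(H^n)-I(H'^n)\to0$ in ucp.

Let $[y]_n$ be obtained by truncating each coordinate at $\pm n$ and rounding it towards zero to a multiple of $2^{-n}$. By the preceding observation, the ucp limit $I(H):=\lim_nI([H]_n)$ exists and extends $I$. In the setting of (i), choose $l_n\to\infty$ so fast that $[H^n]_{l_n}-H^n\to0$ in $\mu$-measure and $I([H^n]_{l_n})-I(H^n)\to0$ in ucp. Comparing $[H^n]_{l_n}$ with $[H]_n$ proves (i). Property (ii) and formula \eqref{eq:Istep} hold for the rounded processes and pass to the limit.

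Let $Z$ be f.v. Sample it at the times $jT2^{-n}$ and at all jumps larger than $2^{-n}$. This gives $Z^n\in\cE$ with $\|Z^n-Z\|\to0$. Let $\overline u$ be the first sampling time $\ge u$, and $\underline t$ the last one $\le t$. The chain rule for f.v.\ paths gives
\[
 L^0_t(Z^n)=-\int_{(0,\underline t]}\Big(\int_0^1S_{\overline u}(Z_{u-}+p\,\Delta Z_u)\dd p\Big)\cdot\mathrm dZ_u .
\]
This tends to $L^0_t(Z)$, because $S$ is right-continuous and each jump time of $Z$ is eventually a sampling time. By (i), the right-hand side of \eqref{eq:parts} converges as well.
\end{proof}

For the converse, the difficulty is that continuity in probability does not directly give boundedness in probability. We show that any failure of boundedness is concentrated at a random point of time and space, which a c\`adl\`ag strategy can reach.

\begin{proposition}\label{prop:nec}
Suppose $L^0_T(Z^n)$ converges in probability for every sequence in $\cE$ that converges uniformly a.s. Then $S$ is regular.
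\end{proposition}

\begin{proof}
By interlacing, two such sequences with the same limit give the same limit of $L^0_T$.

\emph{Step 1: $S$ is a gradient.}
Fix $t\in(0,T)$ and a triangle in $\RR^d$. Suppose that the circulation of $S_t$ around it is non-zero on an event $F\in\cF_t$ with $\PP[F]>0$. Repeated subdivision into four triangles gives, on $F$, nested $\cF_t$-measurable triangles with circulations $c_n\ne0$. They shrink to a point $\zeta$.

Let $a_n$ be a vertex of the $n$th triangle and put $Z'^n=a_n\one_F\one_{[t,T]}$. Let $Z^n$ agree with $Z'^n$, except that on $F$ it tours the three vertices $\lceil2/|c_n|\rceil$ times, by equally spaced jumps in $(t,t+\eta_n]$. For fixed $n$, the difference $L^0_T(Z^n)-L^0_T(Z'^n)$ tends to $-c_n\lceil2/|c_n|\rceil$ on $F$ as $\eta_n\downarrow0$. For small $\eta_n$ its modulus thus exceeds $1$ with probability at least $\PP[F]/2$. But both sequences converge uniformly to $\zeta\one_F\one_{[t,T]}$, a contradiction.

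So a.s.\ the circulations vanish for rational times and rational triangles, and by passage to the limit for all of them. Hence $S=\nabla G$.

\emph{Step 2: smallness in tubes.}
For $Z,Z'\in\cE$ put $X^{Z,Z'}=I(Z_-)-I(Z'_-)$. We claim that for $Y\in\DD$ and $a>0$,
\begin{equation}\label{eq:kappa}
 \kappa(Y,\delta,a):=\sup_{Z,Z'\in\cT(Y,\delta)}\PP\big[\|X^{Z,Z'}\|>a\big]\to0\qquad\text{as }\delta\downarrow0 .
\end{equation}
Indeed, replace $Z$ by $Z'$ from the first time at which $|X^{Z,Z'}|>a$. The new pair lies in the same tube, and its terminal value has modulus at least $a$ on $\{\|X^{Z,Z'}\|>a\}$. The hypothesis and \eqref{eq:parts} now give \eqref{eq:kappa}.

We record two facts for later use. First, let
\[
 \Gamma(R)=1+4\sup\{|G_t(y)|:t\le T,\ |y|\le R\}.
\]
If $\|Z\|,\|Z'\|\le R$, then $\Gamma(R)$ bounds the jumps of $X^{Z,Z'}$. It also bounds the increment over $[s,t]$ whenever $Z$ and $Z'$ are constant on $[s,t)$.

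Second, given $\hat Y\in\cT(Y,\delta)$, let $\pi Z_t$ be the coordinatewise projection of $Z_t$ onto the cube of radius $2\delta$ around $\hat Y_t$. Then $\pi Z\in\cT(Y,3\delta)$, and $\pi Z_t=Z_t$ whenever $|Z_t-Y_t|\le\delta$.

\emph{Step 3: explosion in a thin tube is unlikely.}
For a family $\cC$ of non-negative random variables, let $e(\cC)$ be its explosion event from Lemma~\ref{lem:expl}. It is the complement of the largest event on which $\cC$ is bounded in probability. We show that
\begin{equation}\label{eq:tube}
 \PP[E(Y,\delta)]\le100\,\kappa(Y,\delta,1),\qquad
 E(Y,\delta):=e\big(\{\|X^{Z,Z'}\|:Z,Z'\in\cT(Y,\delta)\}\big).
\end{equation}
Take $n$ pairs in the tube, with difference processes $X^1,\dots,X^n$, and stopping times $(\tau_j)$ as in \eqref{eq:Istep} for all of them. Put $\Gamma=\Gamma(\|Y\|+\delta)$. On an auxiliary probability space, take indices $\iota_0,\iota_1,\dots$ uniform on $\{1,\dots,n\}$ and fair signs $\varepsilon_1,\dots,\varepsilon_n$, all independent. On $[\tau_j,\tau_{j+1})$ use pair number $\iota_j$, with its two members exchanged if $\varepsilon_{\iota_j}=-1$. Each realization gives a pair in the tube, with difference process
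\[
 X_t=\sum_{i=1}^n\varepsilon_i\Xi^i_t,\qquad
 \Xi^i_t=\sum_j\one_{\{\iota_j=i\}}\big(X^i_{\tau_{j+1}\wedge t}-X^i_{\tau_j\wedge t}\big).
\]
Fix $\omega$, $i$ and $t$ with $|X^i_t|>2n\Gamma$. On the auxiliary space, $\Xi^i_t$ has mean $X^i_t/n$ and independent summands bounded by $\Gamma$. By Lemma~\ref{lem:PZ}, $|\Xi^i_t|>\Gamma\ge1$ with probability at least $1/50$. Given the indices, symmetry of the signs gives $|X_t|\ge|\Xi^i_t|$ with probability at least $1/2$. By Fubini's theorem,
\[
 \PP\big[\max_i\|X^i\|>c\big]\le100\,\kappa(Y,\delta,1)+\PP[2n\Gamma>c].
\]
Letting $c\to\infty$ and applying Lemma~\ref{lem:expl}(iii) proves \eqref{eq:tube}.

\emph{Step 4: boundedness.}
For a closed cube $Q$ and a random interval $\TT$, let $e(Q,\TT)$ be the explosion event of the oscillations $\osc_{\TT}X^{Z,Z'}$, where $Z,Z'\in\cE$ take values in $Q$. Inclusions between events are understood up to null sets, and we use Lemma~\ref{lem:expl}(ii) freely.

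Split $Q$ into $2^d$ congruent closed cubes $Q_l$. Let $Z^l_t=Z_t$ if $l$ is the first index with $Z_t\in Q_l$, and let $Z^l_t$ be the centre of $Q$ otherwise. Then $Z^l$ is $Q_l$-valued and $X^{Z,Z'}=\sum_lX^{Z^l,Z'^l}$. Hence
\begin{equation}\label{eq:split}
 e(Q,\TT)=\bigcup_l e(Q_l,\TT).
\end{equation}

Fix $Q=[-R,R]^d$ and put $E_t=e(Q,[0,t])\in\cF_t$ for $t\in\QQ_T:=(\QQ\cap[0,T])\cup\{T\}$. We claim that $\PP[E_T]=0$. Suppose not. Define the stopping time $\sigma=\inf\{t\in\QQ_T:\omega\in E_t\}\wedge T$ and the intervals
\[
 \TT^-_m=[\sigma-1/m,\sigma)\cap[0,T],\qquad\TT^+_m=[\sigma,\sigma+1/m]\cap[0,T].
\]
For dyadic subcubes $Q'$ of $Q$ put
\[
 e^-(Q')=e(Q',[0,\sigma))\in\cF_{\sigma-},\qquad e^+(Q')=\bigcap_me(Q',\TT^+_m)\in\cF_\sigma .
\]
The measurability follows from Lemma~\ref{lem:expl}(i) and right-continuity of the filtration. Both $e^-$ and $e^+$ satisfy \eqref{eq:split}, the latter because the intersection is decreasing.

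On $\{t\le\sigma+1/m\}$ we have $\osc_{[0,t]}\le\osc_{[0,\sigma)}+\Gamma(R)+\osc_{\TT^+_m}$. By the definition of $\sigma$, this gives $E_T\subset e^-(Q)\cup e^+(Q)$. Next, the events $\{\sigma-1/m\le t<\sigma\}$, $t\in\QQ_T$, cover $\{\sigma>0\}$. Each is disjoint from $E_t$, and on it $\osc_{[0,\sigma)}\le\osc_{[0,t]}+\osc_{\TT^-_m}$. So for both signs,
\begin{equation}\label{eq:local}
 e^\pm(Q')\subset e(Q',\TT^\pm_m)\qquad\text{for all }m.
\end{equation}

Choose a sign with $\PP[e^\pm(Q)]>0$. On this event, \eqref{eq:split} gives nested random dyadic cubes $Q^n(\omega)$ with $\omega\in e^\pm(Q^n(\omega))$; take the first eligible subcube at each stage. They shrink to a point $\zeta$. Put $\zeta=0$ elsewhere.
\begin{itemize}
\item For the sign $+$, the point $\zeta$ is $\cF_\sigma$-measurable and $\sigma<T$ on $e^+(Q)$. Put $Y=\zeta\one_{[\sigma,T]}$ and $F=e^+(Q)$.
\item For the sign $-$, the point $\zeta$ is $\cF_{\sigma-}$-measurable, so $\zeta=H_\sigma$ for a bounded predictable $H$ \cite[IV.67]{DM}. Apply Lemma~\ref{lem:Lusin}(i) to the image of $\PP$ under $\omega\mapsto(\omega,\sigma(\omega))$. It gives a continuous $Y\in\DD$ such that $F=e^-(Q)\cap\{Y_\sigma=\zeta\}$ has positive probability.
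\end{itemize}
In either case, for each $\delta>0$, the event $F$ is covered by the countably many events
\[
 e^\pm(Q')\cap\{|y-Y_t|\le\delta\text{ for all }y\in Q',\ t\in\TT^\pm_m\}.
\]
On such an event, $\osc_{\TT^\pm_m}X^{Z,Z'}\le2\|X^{\pi Z,\pi Z'}\|$ for all $Q'$-valued $Z,Z'$. By \eqref{eq:local} we get $F\subset E(Y,3\delta)$. For small $\delta$ this contradicts \eqref{eq:kappa} and \eqref{eq:tube}. We have proved that, for every $R$,
\begin{equation}\label{eq:bdd}
 \{\|X^{Z,Z'}\|:Z,Z'\in\cE,\ \|Z\|,\|Z'\|\le R\}\quad\text{is bounded in probability}.
\end{equation}

\emph{Step 5: $G(y)$ is a semimartingale.}
Let $\theta=\sum_j\theta_j\one_{(\tau_j,\tau_{j+1}]}$ be a simple predictable process with values in $[0,1]$. With auxiliary independent uniform variables $\upsilon_j$ on $[0,1]$, put $Z=y\sum_j\one_{\{\upsilon_j\le\theta_j\}}\one_{[\tau_j,\tau_{j+1})}$. Since $G(0)=0$, the auxiliary mean of $X^{Z,0}_T$ is the elementary integral $\int_0^T\theta\dd G(y)$. Lemma~\ref{lem:PZ} and Fubini's theorem give
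\[
 \PP\Big[\Big|\int_0^T\theta\dd G(y)\Big|\ge2c\Big]\le\PP[\Gamma(|y|)>c]+50\sup_{Z\in\cE,\ \|Z\|\le|y|}\PP\big[|X^{Z,0}_T|>c\big].
\]
By \eqref{eq:bdd} these integrals are bounded in probability. Taking differences covers all $|\theta|\le1$, so the Bichteler--Dellacherie theorem \cite[Ch.~III]{Pro} yields (R1).

\emph{Step 6: conditions (R2) and (R3).}
Predictable rectangles generate the predictable $\sigma$-field. So for $H\in\cH$ there are $Z^n\in\cE$, with values in the range of $H$, such that $\mu(Z^n_-\ne H)\to0$. Whenever this convergence holds and the values stay in a fixed finite subset of $\QQ^d$, \eqref{eq:Leng} gives $I(Z^n_-)\to I(H)$ in ucp. In particular, \eqref{eq:bdd} extends to pairs in $\cH$.

Given $H,H'\in\cH$, we may exchange them on the predictable set where the drift of $I(H)-I(H')$ has negative density. This makes the drift increasing and leaves $\Lambda(H,H')$ unchanged. Lemma~\ref{lem:sub} then applies. If $|H|,|H'|\le R$, the jumps are bounded by $2dR\Delta^*_R$. Hence the variables $\Lambda(H,H')$, over all such pairs, are bounded in probability. Let $(H,H')$ maximize $\lambda$ pointwise over the first $n$ rational pairs in $[-R,R]^d$. Monotone convergence as $n\to\infty$ gives (R2).

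Suppose (R3) fails. Then for some $R$ and $\varepsilon>0$ the set $\Pi=\{\inf_\delta w^{R,\delta}>\varepsilon\}$ has $\mu(\Pi)>0$. On $\Pi$, let $(H^n,H'^n)$ be the first rational pair in $[-R,R]^d$ with $|H^n-H'^n|\le1/n$ and $\lambda(H^n,H'^n)>\varepsilon$. Put $H^n=0$ elsewhere. By Lemma~\ref{lem:Lusin}, there is a continuous $Y\in\DD$ with $\|Y\|\le R$ that is a cluster point of $(H^n)$ on a predictable set $\Pi'\subset\Pi$ with $\mu(\Pi')>0$.

Fix a rational $\delta\in(0,1)$ and $\hat Y\in\cT(Y,\delta)$ with finitely many rational values. Among the first $n$ rational pairs, let $(H,H')$ be the first that lies within $\delta$ of $Y$ and has $\lambda>\varepsilon$. If there is none, put $H=H'=\hat Y_-$. For large $n$ we have $\mu(\lambda(H,H')>\varepsilon)\ge\mu(\Pi')/2$, and therefore
\begin{equation}\label{eq:lower}
 \EE[\Lambda(H,H')\wedge\varepsilon]\ge\varepsilon\,\mu(\Pi')/2 .
\end{equation}
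Exchange $H$ and $H'$ as above. Both lie within $2\delta$ of $\hat Y_-$. So their step approximations still converge after we apply $\pi$, and keep values in a fixed finite rational set. Thus $\PP[\|I(H)-I(H')\|>a]\le\kappa(Y,3\delta,a)$. Lemma~\ref{lem:sub} gives
\[
 \PP[\Lambda(H,H')>c]\le\kappa(Y,3\delta,a)+(b+3b^2)/c,\qquad b=a+2d\delta\|\Delta^*_{R+1}\|_{L^2}.
\]
Let $\delta\downarrow0$ and then $a\downarrow0$. It follows that $\Lambda(H,H')\to0$ in probability as $\delta\downarrow0$, which contradicts \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
$U$-stability implies (W). By Lemma~\ref{lem:red} and Proposition~\ref{prop:nec}, (W) implies regularity. For regular $S$, Proposition~\ref{prop:suff} and Lemma~\ref{lem:red} show that \eqref{eq:L} extends \eqref{eq:Lfv} and is $U$-continuous. Every strategy is a uniform limit of elements of $\cE$, which gives uniqueness.
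\end{proof}

\subsection{Continuity points in $J_1$ and $M_1$}

Let $S$ be regular and $\rho\in\{J_1,M_1\}$. Define $L^0$ on $\DD$ by \eqref{eq:parts}. Its two non-constant terms may jump together, at times when $Y$ jumps too, so they cannot be treated separately. The next lemma describes their sum near a fixed time.

\begin{lemma}\label{lem:path}
Fix $\omega$ outside the null set from Proposition~\ref{prop:suff}(ii). Suppose that $Y^n\to Y$ in $\rho$ and $I(Y^n_-)\to I(Y_-)$ uniformly. Let $C_t$ be the set of cluster points of $(Y^n_{t-})$, and suppose that
\begin{equation}\label{eq:star}
 \Delta G_t(b)=\Delta G_t(Y_{t-})\qquad\text{for all }t,\ z\in C_t,\ b\in\Sigma_\rho(Y_{t-},z).
\end{equation}
If $s_n\to t$ and $Y^n_{s_n}\to b$ along a subsequence, then along it
\begin{equation}\label{eq:loclim}
 L^0_{s_n}(Y^n)\to L^0_t(Y)+G_t(Y_t)-G_t(b).
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side equals $I_t(Y_-)-G_t(b)+G_0(Y_0)$. For indices with $s_n\ge t$, the claim follows from right-continuity. For indices with $s_n<t$, the limit is $I_{t-}(Y_-)-G_{t-}(b)+G_0(Y_0)$. This differs from the claimed value by $\Delta G_t(b)-\Delta G_t(Y_{t-})$.

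Choose $u_n\in(s_n,t)$ with $Y^n_{u_n}-Y^n_{t-}\to0$, and $r_n\le s_n$ with $r_n\to t$ and $Y^n_{r_n}\to Y_{t-}$. Along a further subsequence, $Y^n_{u_n}\to z\in C_t$. By (S2), $b\in\Sigma_\rho(Y_{t-},z)$. So the difference vanishes by \eqref{eq:star}.
\end{proof}

We also use that a thin predictable set is a countable union of disjoint graphs of predictable times \cite[Lemma~I.2.23]{JS}. This applies to $\{\Delta V\ne0\}$, and to $\{H\ne Y_-\}$ for any $H$ as in (F$_\rho$).

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:red} it suffices to consider $L^0$.

\emph{Sufficiency.}
Passing to a subsequence and discarding a null set, assume $Y^n\to Y$ in $\rho$ for all $\omega$. Then $C_t\subset\Sigma_\rho(Y_{t-},Y_t)$. Lemma~\ref{lem:Lusin}(ii) gives countably many predictable selections $H^l$ whose values are dense in each $C_t$. Apply (F$_\rho$) to them. If $\rho=M_1$, apply it also to $(1-p)Y_-+pH^l$ for rational $p\in[0,1]$. Since $\Delta G_t$ is continuous, \eqref{eq:star} holds a.s.

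Let predictable times $\tau_1,\tau_2,\dots$ with disjoint graphs exhaust the jumps of $V$. Let $H^{n,l}$ equal $Y_-$ on the first $l$ graphs and $Y^n_-$ elsewhere. By Proposition~\ref{prop:suff}(ii) and \eqref{eq:star}, for each fixed $l$,
\[
 \|I(Y^n_-)-I(H^{n,l})\|\le\sum_{j\le l,\ \tau_j\le T}\big|\Delta G_{\tau_j}(Y^n_{\tau_j-})-\Delta G_{\tau_j}(Y_{\tau_j-})\big|\to0\quad\text{a.s.}
\]
So the left-hand side tends to zero in probability for $l=l_n$, if $l_n\to\infty$ slowly enough. Moreover, $H^{n,l_n}\to Y_-$ at all jump times of $V$ and all continuity points of $Y$, hence $\mu$-a.e. Proposition~\ref{prop:suff}(i) gives $I(Y^n_-)\to I(Y_-)$ in ucp. Along a further subsequence, Lemma~\ref{lem:path} applies a.s.

The paths $L^0(Y^n)$ are then uniformly bounded. By \eqref{eq:loclim} they converge at every continuity point of $Y$. To check (S2), let $r_n\le s_n\le u_n$ tend to $t$. Pass to a subsequence along which the values of $Y^n$ at these times converge to $a,b,c$. These points lie in $\Sigma_\rho(Y_{t-},Y_t)$, and $b\in\Sigma_\rho(a,c)$. It follows that
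\[
 G_t(b)\in\Sigma_\rho\big(G_t(a),G_t(c)\big),
\]
trivially for $J_1$ and by (M) for $M_1$. By \eqref{eq:loclim}, this is (S2) for $L^0(Y^n)$. Together with convergence on a dense set, (S2) gives convergence at every continuity point of $L^0(Y)$, so (S1) holds too. Thus every subsequence has a further subsequence along which $L^0(Y^n)\to L^0(Y)$ in $\rho$ a.s.

\emph{Necessity of (F$_\rho$).}
If (F$_\rho$) fails for some $H$, there is a predictable time $\tau$ with values in $(0,T)\cup\{\infty\}$ such that
\[
 D:=\big(\Delta G_\tau(H_\tau)-\Delta G_\tau(Y_{\tau-})\big)\one_{\{\tau<\infty\}}
\]
is not a.s.\ zero. Let $(\tau_n)$ announce $\tau$. The variable $\zeta=(H_\tau-Y_{\tau-})\one_{\{\tau<\infty\}}$ is measurable for $\cF_{\tau-}=\bigvee_n\cF_{\tau_n}$. So it is an a.s.\ limit of $\cF_{\tau_n}$-measurable variables $\zeta_n$. Put
\[
 Y^n=Y+\zeta_n\one_{[\tau_n,\tau)} .
\]
Near $\tau$, up to vanishing errors, $Y^n$ takes the values $Y_{\tau-},H_\tau,Y_\tau$ in this order. Since $H_\tau\in\Sigma_\rho(Y_{\tau-},Y_\tau)$, (S1) and (S2) give $Y^n\to Y$ in $\rho$ a.s. On the other hand, $Y^n_{t-}\to Y_{t-}+\zeta\one_{\{t=\tau\}}$ for all $t$. By Proposition~\ref{prop:suff}, $L^0_T(Y^n)\to L^0_T(Y)+D$ in probability. So $L^0$ is not $\rho$-continuous at $Y$.

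\emph{Necessity of (M).}
Take the Wong--Zakai approximations $Y^n_t=n\int_{t-1/n}^tY_{u\vee0}\dd u$. If $s_n\to t$, then
\[
 Y^n_{s_n}-(Y_{t-}+p_n\Delta Y_t)\to0,\qquad p_n=\big(n(s_n-t)\big)^+\wedge1 .
\]
Hence $Y^n\to Y$ in $M_1$, and $Y^n_{t-}\to Y_{t-}$ for all $t$. So \eqref{eq:star} is trivial and $I(Y^n_-)\to I(Y_-)$ in ucp. If $L^0$ is $M_1$-continuous at $Y$, then along a subsequence both \eqref{eq:loclim} and (S2) for $L^0(Y^n)$ hold a.s. Apply them at the times $t+p/n$, for any three ordered values of $p\in[0,1]$. This shows that $p\mapsto G_t(Y_{t-}+p\Delta Y_t)$ is monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By (a), $\rho$-stability means that $S$ is regular and \eqref{eq:L} is $\rho$-continuous everywhere. We apply (b).

Quasi-left continuity implies (F$_\rho$) for all $Y$, because $\{H\ne Y_-\}$ is exhausted by predictable times. Conversely, let $\tau$ be a predictable time and $y\in\QQ^d$. Condition (F$_\rho$) for $H=Y=y\one_{[\tau,T]}$ gives $\Delta G_\tau(y)=0$. Hence $\Delta S_\tau\equiv0$.

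If $S_t$ takes values in a ray, then $S_t\cdot v$ has constant sign for every $v$, so (M) holds for all $Y$. Conversely, apply (M) to $Y=y+(z-y)\one_{[t,T]}$ with rational $y,z,t$, and pass to limits. Then a.s., for every $t$, the function $G_t$ is monotone along every segment.

If $G_t$ is constant, then $S_t=0$. Otherwise, for $\inf G_t<c<\sup G_t$, the open set $\{G_t<c\}$ and its complement are non-empty and convex. So $\{G_t<c\}$ is a half-space. These half-spaces are nested, and therefore share an outer normal $a$. It follows that $G_t(y)=\varphi(a\cdot y)$ with $\varphi$ non-decreasing and $C^1$. Thus $S_t(y)=\varphi'(a\cdot y)\,a$.
\end{proof}

\section{Necessity of the condition on the kernel}\label{sec:kernel}

Equations \eqref{eq:Y} and \eqref{eq:Lfv} make sense for every absolutely continuous kernel. The next result shows that admissibility is the exact condition, already in the additive model.

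\begin{theorem}\label{thm:kernel}
Let $d=1$ and $h=0$, and let $K$ be locally absolutely continuous on $[0,\infty)$ with $K(0)=1$. Let $S_t(y)=\bS_t+f(y)$, where $\bS$ is a semimartingale and $f$ is continuous and not affine. If (W) holds for the horizon $T$, then $K$ is admissible on $[0,T']$ for every $T'<T$. The model is $U$-stable for every horizon if and only if $K$ is admissible for every horizon.
\end{theorem}

\begin{proof}
The field is regular by Corollary~\ref{cor:g} below. So it suffices to prove the first claim.

Let $q$ be the resolvent of $k$. A deterministic $Y\in C^1$ is the impact of $\Theta=(Y-y_0)+q*(Y-y_0)$, for which $\dot\Theta=\dot Y+(Y_0-y_0)q+q*\dot Y$. The terms $\int\bS\dd\Theta$, $\int f(Y)\dd Y$ and $(Y_0-y_0)\int f(Y)q\dd t$ are continuous under uniform convergence of $Y$; for the first, integrate by parts. What remains of $-L_T(\Theta)$ is
\[
 \Psi(Y)=\int_0^Tf(Y_t)\,(q*\dot Y)_t\dd t .
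\]
Fix a compact interval $J$ on which $f$ is not affine. By (W) and compactness of $J$, there is $\delta>0$ such that $\Psi$ is bounded on $\{Y\in C^1:\|Y-c\|\le2\delta\text{ for some }c\in J\}$.

Take $Y_t=\phi(\xi t)$, where $\xi\ge1$ and $\phi(\theta)=c+a\cos\theta+b\sin2\theta$ with $c\in J$ and $|a|,|b|\le\delta$. Let $\phi_l$ and $\psi_l$ be the Fourier coefficients of $\phi$ and of $\psi=f\circ\phi$. Then
\[
 \Psi(Y)=\sum_{|l|\le2}il\xi\,\phi_l\int_0^Tq(s)e^{-il\xi s}\int_s^T\psi(\xi t)e^{il\xi t}\dd t\dd s .
\]
By periodicity, the inner integral equals $(T-s)\overline{\psi_l}+O(1/\xi)$, uniformly in $s$. Put $p_l=\phi_l\overline{\psi_l}$ and
\[
 m(\xi)=i\xi\int_0^T(T-s)q(s)e^{-i\xi s}\dd s .
\]
For each choice of $a,b,c$ we obtain
\begin{equation}\label{eq:m}
 \sup_{\xi\ge1}\big|\re\big(p_1m(\xi)+p_2m(2\xi)\big)\big|<\infty .
\end{equation}

There is a choice with $b=0$ and $p_1\ne0$. Otherwise $\int_0^{2\pi}f(c+a\cos\theta)\cos\theta\dd\theta$ would vanish for all $c\in J$ and $|a|\le\delta$. Mollifying $f$ and differentiating in $a$ at $0$ would then show that $f$ is constant on $J$. For this choice $p_1$ is real and $p_2=0$. So $\re m$ is bounded.

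There is also a choice with $\im p_1\ne0$. Otherwise $\int_0^{2\pi}f(\phi(\theta))\sin\theta\dd\theta$ would always vanish. For mollified $f$, its mixed derivative in $(a,b)$ at $(0,0)$ is $\frac\pi2f''(c)$, so $f$ would be affine on $J$. Since $\int_0^{2\pi}\psi\,\phi'\dd\theta=0$, we have $\im p_1+2\im p_2=0$. With $v=\im m$, \eqref{eq:m} now shows that $v(\xi)-\frac12v(2\xi)$ is bounded for $\xi\ge1$. By the Riemann--Lebesgue lemma, $v(\xi)=o(\xi)$. Telescoping as in Hyers \cite{Hye}, we find that
\[
 v(\xi)=\sum_{j\ge0}2^{-j}\big(v(2^j\xi)-\tfrac12v(2^{j+1}\xi)\big)
\]
is bounded.

The Fourier transform of $(T-s)q(s)\one_{[0,T]}(s)$ is therefore $O(1/(1+|\xi|))$. This bound is preserved under convolution with a Schwartz function. So it still holds after we multiply the kernel by a smooth compactly supported function equal to $1/(T-s)$ on $[0,T']$. By Plancherel's theorem, $q$ satisfies \eqref{eq:adm} on $[0,T']$. Hence so does $k=-q-k*q$.
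\end{proof}

\begin{example}
A convex decreasing scalar kernel is admissible if and only if $K'(0+)>-\infty$. If the derivative is finite, $k$ has bounded variation. Conversely, \eqref{eq:adm} with $\phi=\one_{[0,\varepsilon]}$ gives $\int_0^\varepsilon k^2\dd t\le C^2\varepsilon$. In the setting of Theorem~\ref{thm:kernel}, the decay $(1+t)^{-\beta}$ is thus $U$-stable. The decay $\exp(-t^\alpha)$ with $0<\alpha<1$ is unstable in all three topologies, on every horizon.
\end{example}

\section{Examples}\label{sec:ex}

In this section $K$ is again admissible.

\subsection{Impact functions of a semimartingale}

\begin{corollary}\label{cor:g}
Let $\bS$ be a semimartingale such that $\bS$ and $\bS_-$ take values in an open convex set $O\subset\RR^m$. Let $S_t(y)=g(\bS_t,y)$, where $g=\nabla_y\sG$ and $\sG(\cdot,0)=0$. Suppose $g$, $\sG_x$ and $\sG_{xx}$ are continuous on $O\times\RR^d$. Then $S$ is regular, so the model is $U$-stable. It is $J_1$-stable if $\bS$ is quasi-left continuous. It is $M_1$-stable if, in addition, $d=1$ and $g\ge0$.
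\end{corollary}

\begin{proof}
For $Z\in\cE$, It\^o's formula gives
\begin{align*}
 I(Z_-)={}&\int_0^\cdot\sG_x(\bS_-,Z_-)\cdot\mathrm d\bS+\frac12\sum_{i,j}\int_0^\cdot\sG_{x_ix_j}(\bS_-,Z_-)\dd[\bS^i,\bS^j]^c\\
 &+\sum_{0<u\le\cdot}\big(\sG(\bS_u,Z_{u-})-\sG(\bS_{u-},Z_{u-})-\sG_x(\bS_{u-},Z_{u-})\cdot\Delta\bS_u\big).
\end{align*}
Along a uniformly convergent sequence $(Z^n)$, each term converges in ucp by dominated convergence. For the sum, the dominating terms are a finite random multiple of $|\Delta\bS_u|^2$. So $S$ is regular by \eqref{eq:parts} and Proposition~\ref{prop:nec}. The rest follows from Theorem~\ref{thm:main}.
\end{proof}

By continuity, the displayed formula holds for all $Z\in\DD$. So \eqref{eq:L} is the functional of \cite{BBF} in their setting, and Corollary~\ref{cor:g} contains \cite[Thm.~3.7]{BBF}.\footnote{Formula (3.9) in the arXiv version of \cite{BBF} has $\bS^2\mathrm d\langle M\rangle$ where It\^o's formula gives $\mathrm d[\bS]^c$. The difference is a continuous process that converges uniformly along $\rho$-convergent strategies. So the implication holds with either reading.} It needs no predictability or domination of the strategies, no monotonicity of $g$, no differentiability of $g$ in $y$, and no density for the characteristics of $\bS$. In particular, in an exponential L\'evy model the investor may answer a price jump with an immediate block trade.

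\begin{example}[A scheduled announcement]
Let $d=1$ and $S_t(y)=\bS_tf(y)$, with $\bS$ a positive semimartingale and $f>0$ continuous. Suppose $\PP[\Delta\bS_{t_0}\ne0]>0$ for some $t_0\in(0,T)$. The model is $U$-stable, but neither $J_1$- nor $M_1$-stable.

Take $\Theta=\eta\one_{[t_0,T]}$, where $\eta$ is $\cF_{t_0}$-measurable and independent of $\cF_{t_0-}$. Condition (M) holds. Condition (F$_\rho$) says that every $\cF_{t_0-}$-measurable $\zeta\in\Sigma_\rho(0,\eta)$ vanishes on $\{\Delta\bS_{t_0}\ne0\}$. By independence, $L$ is $J_1$-continuous at $\Theta$ exactly when $\eta$ is not a non-zero constant. It is $M_1$-continuous at $\Theta$ exactly when $\operatorname{ess\,inf}\eta\le0\le\operatorname{ess\,sup}\eta$.
\end{example}

\begin{example}[Stochastic cross impact]
Let $S_t(y)=\bS_t+C_ty$, with adapted c\`adl\`ag $\bS$ in $\RR^d$ and $C$ in $\RR^{d\times d}$. By (R1), polarization and Corollary~\ref{cor:g}, the model is $U$-stable if and only if $C$ is symmetric and both $\bS$ and $C$ are semimartingales. It is $J_1$-stable if and only if both are also quasi-left continuous. In that case it is $M_1$-stable only for $C=0$. Nevertheless, $L$ is then $M_1$-continuous at exactly those strategies for which, a.s.\ for all $t$,
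\[
 \big(S_t(Y_{t-})\cdot\Delta\Theta_t\big)\big(S_t(Y_t)\cdot\Delta\Theta_t\big)\ge0 .
\]
This is (M), because the derivative of $G_t$ along a segment is affine.
\end{example}

\subsection{All stable impact functions for a Brownian factor}

\begin{corollary}\label{cor:BM}
Let $d=1$ and $S_t(y)=g(W_t,y)$, with $W$ a Brownian motion and $g$ continuous. Put $\sG(x,y)=\int_0^yg(x,z)\dd z$. The model is $U$-stable, or equivalently $J_1$-stable, if and only if there are a Radon measure $\nu\ge0$ and a Borel function $\gamma$ such that
\[
 \partial_x^2\sG(\cdot,y)=\gamma(\cdot,y)\,\nu\quad\text{as distributions, for every }y,
\]
each $\gamma(x,\cdot)$ is continuous, and $\sup_{|y|\le R}|\gamma(\cdot,y)|\in L^1_{\mathrm{loc}}(\nu)$ for every $R$. If $g\ge0$, this is also equivalent to $M_1$-stability.
\end{corollary}

\begin{proof}
We show that the condition is equivalent to regularity. For continuous $\phi$, the process $\phi(W)$ is a semimartingale if and only if $\phi$ is a difference of convex functions \cite[Sect.~5]{CJPS}. A fixed starting point and a finite horizon suffice here. Indeed, each level $x$ is hit before $T/2$ with positive probability. By the strong Markov property and Stricker's theorem, $\phi(x+W)$ is then a semimartingale on $[0,T/2]$ for every $x$, and such pieces can be concatenated.

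So under either condition, each $\partial_x^2\sG(\cdot,y)$ is a signed Radon measure. Let $\nu$ dominate these measures for $y\in\QQ$, with densities $\gamma(\cdot,y)$. Adding Lebesgue measure to $\nu$, we may assume that $p=\mathrm dx/\mathrm d\nu$ exists and is at most $1$. Let $\ell$ be the local time of $W$ and take $V_t=\int\ell^x_t\,\nu(\mathrm dx)$. Then
\[
 \int_0^T\phi(W)\dd V=\int\phi(x)\,\ell^x_T\,\nu(\mathrm dx)\qquad\text{for Borel }\phi\ge0 .
\]
With $\sG_x$ the left derivative, the It\^o--Tanaka formula gives
\[
 \lambda_t(y,z)=\tfrac12|\gamma(W_t,y)-\gamma(W_t,z)|+p(W_t)\,|\sG_x(W_t,y)-\sG_x(W_t,z)|^2 .
\]
The function $x\mapsto\ell^x_T$ is continuous with compact support, and $\PP[\ell^x_T>0]>0$ for every $x$. Hence (R2) gives local integrability of $\sup_{y\in\QQ,|y|\le R}|\gamma(\cdot,y)|$. Condition (R3) shows that, for $\nu$-a.e.\ $x$, the function $\gamma(x,\cdot)$ is uniformly continuous on bounded subsets of $\QQ$. Extend it by continuity. The distributional identity extends to real $y$ by dominated convergence.

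For the converse, the bound $|\phi'(x-)|\le|\phi(x)-\phi(x-1)|+|\phi''|([x-1,x])$ shows that $\sG_x$ is locally bounded and continuous in $y$. Then (R2) and (R3) follow from the formula for $\lambda$.
\end{proof}

\begin{example}
The price $|W_t|f(Y_t)$, with $f\ge0$ continuous, is stable in all three topologies: take $\nu=\delta_0$.

For continuous $\varphi\ge0$, the price $\varphi(W_t+Y_t)$ is stable, in any one of the three topologies, if and only if $\varphi\in C^1$. Sufficiency follows from Corollary~\ref{cor:g}, since $\sG_{xx}(x,y)=\varphi'(x+y)-\varphi'(x)$. For necessity, let $(\eta_n)$ be mollifiers and $\varphi_n=\varphi*\eta_n$. Convolving the identity in Corollary~\ref{cor:BM} in $y$ gives, for $\nu$-a.e.\ $x$ and all $y,n,l$,
\[
 p(x)\,(\varphi_n'-\varphi_l')(x+y)=\big(\gamma(x,\cdot)*(\eta_n-\eta_l)\big)(y).
\]
Fix one such $x$ with $p(x)>0$. Then $(\varphi_n')$ converges locally uniformly, so $\varphi\in C^1$.

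In particular, the truncated additive price $(W_t+Y_t)^+$ is unstable even in the uniform topology. So some smoothing of the truncation, as used in \cite[Example~2.1]{BBF}, is unavoidable, and one continuous derivative is exactly what is needed.
\end{example}

\appendix
\section{Appendix}

The first lemma is a variant, without convexity, of the decomposition of Brannath and Schachermayer \cite{BS} into a bounded and a hereditarily unbounded part.

\begin{lemma}\label{lem:expl}
Let $\cC$ be a non-empty family of finite non-negative random variables. There is an a.s.\ unique event $e(\cC)$ such that $\{f\one_F:f\in\cC\}$ is bounded in probability exactly when $\PP[F\cap e(\cC)]=0$. Moreover:
\begin{itemize}
\item[(i)] $e(\cC)$ can be chosen in $\sigma(\cC)$.
\item[(ii)] Let $\Gamma$ be a finite random variable. If on $F$ every $f\in\cC$ is bounded by $\Gamma+f'+f''$ for some $f'\in\cC'$ and $f''\in\cC''$, then $F\cap e(\cC)\subset e(\cC')\cup e(\cC'')$ a.s.
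\item[(iii)] $\PP[e(\cC)]\le\sup_n\lim_{c\to\infty}\sup_{f_1,\dots,f_n\in\cC}\PP[\max_if_i>c]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of weak $L^2$ limits of sequences $\one_{\{f_l>c_l\}}$ with $f_l\in\cC$ and $c_l\to\infty$. By weak compactness, $\cC$ is bounded in probability on $F$ exactly when every $v\in\mathcal V$ vanishes on $F$. So take $e(\cC)$ to be the essential union of the events $\{v>0\}$. Properties (i) and (ii) follow at once.

For $v_1,\dots,v_n\in\mathcal V$, pass to the $n$ weak limits one after another. This gives, for every $c$,
\[
 \sup_{f_1,\dots,f_n\in\cC}\PP[\max_if_i>c]\ge1-\EE\prod_{i=1}^n(1-v_i).
\]
Choose finitely many $v$ whose positivity sets nearly cover $e(\cC)$, and repeat each of them many times. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:PZ}
Let $\Xi$ be a finite sum of independent random variables, each bounded in modulus by $c>0$. If $|\EE\Xi|\ge2c$, then $\PP[|\Xi|>c]\ge1/50$.
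\end{lemma}

\begin{proof}
Let $m$ and $v$ be the mean and variance of $\Xi$. The centred summands are bounded by $|m|$, so $\EE(\Xi-m)^4\le3v^2+m^2v$. Hence $\EE\Xi^4\le8(m^4+3v^2+m^2v)\le24(\EE\Xi^2)^2$. The Paley--Zygmund inequality gives $\PP[\Xi^2>\frac14\EE\Xi^2]\ge\frac9{16\cdot24}>\frac1{50}$. Finally, $\frac14\EE\Xi^2\ge c^2$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $X=M+B$, where $M$ is a locally square-integrable martingale, $B$ is predictable and increasing, and $M_0=B_0=0$. Suppose $\|\Delta X\|\le\gamma\in L^2$. For $a,c>0$ and $b=a+\|\gamma\|_{L^2}$,
\[
 \PP[\langle M\rangle_T+B_T>c]\le\PP[\|X\|>a]+(b+3b^2)/c .
\]
\end{lemma}

\begin{proof}
By localization, assume that $M$ is square integrable and $B$ is bounded. Let $\tau=\inf\{t:|X_t|>a\}\wedge T$. Then $|X_-|\le a$ on $[0,\tau]$ and $|X_\tau|\le a+\gamma$. So $\EE B_\tau=\EE X_\tau\le b$. Since $[M,B]$ is a martingale,
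\[
 \EE\langle M\rangle_\tau\le\EE[X]_\tau=\EE X_\tau^2-2\,\EE\int_0^\tau X_-\dd B\le b^2+2ab\le3b^2 .
\]
Apply Markov's inequality and note that $\tau=T$ on $\{\|X\|\le a\}$.
\end{proof}

\begin{lemma}\label{lem:Lusin}
\begin{itemize}
\item[(i)] Let $\mu$ be a finite measure on the predictable $\sigma$-field, and let $H$ be predictable with $|H|\le R$. For every $\varepsilon>0$ there is a continuous $Y\in\DD$ with $\|Y\|\le R$ and $\mu(Y\ne H)<\varepsilon$.
\item[(ii)] Let $(H^n)$ be a sequence of predictable processes that is bounded at each $(\omega,t)$. There are countably many predictable processes whose values at each $(\omega,t)$ form a dense subset of the cluster set of $(H^n_t(\omega))$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bounded continuous adapted real processes form an algebra that generates the predictable $\sigma$-field. So they are dense in $L^1(\mu)$. Choose continuous $Y^n\in\DD$ with $\mu(|Y^n-H|>2^{-n})<\varepsilon2^{-n}$. Truncate the coordinates of $Y^{n+1}-Y^n$ at $\pm2^{1-n}$, sum over $n\ge1$, and add $Y^1$. The series converges uniformly. Its sum equals $H$ outside the union of the exceptional sets. Finally, truncate at $\pm R$.

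(ii) The cluster set $C$ is non-empty and compact. For each $x$, the process $\operatorname{dist}(x,C)=\liminf_n|H^n-x|$ is predictable. Thus $C$ is a measurable closed-valued map. Such a map has a countable, pointwise dense family of measurable selections \cite[Thms.~14.3 and 14.5]{RW}.
\end{proof}

\end{document}
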